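# ON A SHARP LOWER BOUND FOR THE SPREAD OF THE PAST–FUTURE CANONICAL CORRELATIONS OF A HIGH-DIMENSIONAL CIRCULAR I.I.D. NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The squared sample canonical correlations between the past and the future of an i.i.d. vector sequence are studied when the number of lags is fixed, the dimension is proportional to the sample size, and the data matrices have asymptotically full row rank. For every circularly symmetric noise, with no moment condition and arbitrary dependence between components, it is shown that their mean has the Gaussian limit and that their variance is asymptotically at least the Gaussian one. The excess variance is given in closed form, and vanishes exactly when the Gaussian limit distribution persists. The same holds for non-circular noise of subexponential dynamic range. Impulsive noises attain every admissible variance. They also show that only affine test functions give distribution-free limits for all dimension ratios.

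***Index Terms*—** Canonical correlation analysis, block Hankel random matrix, non-Gaussian noise, leverage

## 1. INTRODUCTION

The canonical correlation coefficients of two subspaces are the cosines of their principal angles. For an $M$-dimensional time series $(y_n)$, the past and the future are represented by the $ML\times N$ block Hankel matrices $Y_p$ and $Y_f$, whose $n$-th columns stack $y_n,\dots,y_{n+L-1}$ and $y_{n+L},\dots,y_{n+2L-1}$ respectively. Let $P_p,P_f$ be the orthogonal projections on the ranges of $Y_p^*,Y_f^*$. The squared sample coefficients are the $ML$ largest eigenvalues of $P_pP_f$, and $\hat\mu$ denotes their empirical distribution.

Suppose that $L$ is fixed and $ML/N\to c\in(0,1)$. For complex Gaussian white noise, Tieplova, Loubaton and Pastur [11] proved that $\hat\mu$ converges almost surely to Wachter's distribution

$$d\mu_c(\lambda)=\frac{\sqrt{\lambda(4c(1-c)-\lambda)}}{2\pi c\,\lambda(1-\lambda)}\mathbf 1_{[0,4c(1-c)]}\,d\lambda+\Big(2-\frac1c\Big)_+\delta_1, \tag{1}$$

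which has mean $c$ and variance $c^2(1-c)$. They suggested testing uncorrelatedness by comparing $\hat\mu$ with $\mu_c$, through the Kolmogorov–Smirnov distance, a test function, or the mean.

This paper determines how much of this survives when the Gaussian law is replaced by any circular law for which $Y_p$ has asymptotically full rank. The mean of $\hat\mu$ always tends to $c$. Its variance is asymptotically at least $c^2(1-c)$, and the excess is an explicit function of the diagonal of $P_p$. If the excess vanishes, the whole of (1) follows. Simple examples show that the mean is the only universal linear statistic.

Two difficulties arise. Each sample enters $2L$ columns, so the two projections are dependent, and the columns are not exchangeable when $L\ge2$. Moreover, nothing controls the small singular values of $Y_p$, so $P_p$ cannot a priori be approximated by polynomials as in [11]. Our main tool is therefore a decoupling argument whose constants do not depend on any scale of the data.

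We close with earlier work. Law (1) was obtained for two independent Gaussian matrices in [12], and for non-Gaussian i.i.d. entries in [13]. The past–future problem with a low rank signal in Gaussian noise is treated in [10]. The closest distribution-free result is due to Au, Cébron, Dahlqvist, Gabriel and Male [2]: independent, bounded, permutation invariant matrices are asymptotically free over the diagonal. It explains the role of diagonal entries for two independent samples, but does not cover $P_p$ and $P_f$. We adapt its graph argument in Section 3.4. Adding a random number of auxiliary observations, known as pinning, comes from [9], and was applied to the rank of sparse matrices in [4]. The first inequality in our pinning lemma is in the spirit of restricted invertibility [3], and our comparison of the influences of two kinds of perturbation is inspired by [1].

## 2. THE MAIN RESULTS

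The vectors $y_n\in\mathbb C^M$ are i.i.d. with a law $\nu$ that may depend on $N$. We always assume:

**(A)** $L$ is fixed, $ML/N\to c\in(0,1)$, and $\mathbb E\operatorname{rank}Y_p=ML-o(N)$.

We also need one of the following two conditions.

**(C)** The noise is circular: $e^{i\theta}y_1$ has law $\nu$ for every $\theta$.

**(D)** There is $\Lambda=\Lambda_N\ge N$, with $\log\Lambda=o(N)$, such that $\mathbb P(\|y_1\|>\Lambda)\to0$ and the mean number of singular values of $Y_p$ in $(0,1/\Lambda)$ is $o(N)$.

The rank condition holds whenever $\nu$ has a density (see Section 3.6). Condition (D) covers all real or complex data with integer entries of size $e^{o(N)}$. Indeed, as in [6], the product of the nonzero eigenvalues of $Y_pY_p^*$ is then a positive integer, so at most $ML\log_+\|Y_p\|/\log\Lambda$ singular values lie in $(0,1/\Lambda)$.

The leverages of the past and their dispersion are

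$$h_n=(P_p)_{nn},\qquad \hat v=\frac1N\sum_{n=1}^N(h_n-c)^2 .$$

**Theorem 1.** *Assume (A), and either (C) or (D).*

*(i) Almost surely,*

$$\int\lambda\,d\hat\mu\to c,\qquad \operatorname{Var}(\hat\mu)=c^2(1-c)+\frac{\hat v^2}{c}+o(1). \tag{2}$$

*(ii) For each $z\in(0,1)$, almost surely,*

$$\liminf_{N\to\infty}\int\frac{d\hat\mu(\lambda)}{1-z\lambda}\ \ge\ \int\frac{d\mu_c(\lambda)}{1-z\lambda}.$$

*(iii) The measure $\hat\mu$ converges almost surely to $\mu_c$ if and only if $\hat v\to0$ almost surely.*

A distribution on $[0,1]$ with mean $c$ has variance at most $c(1-c)$. Hence every limiting variance lies in $[c^2(1-c),\,c(1-c)]$. This interval cannot be reduced.

**Theorem 2.** *Let $L$ be fixed and $ML/N\to c\in(0,1)$. Let $y_n=\chi_n\mathbf g_n$, where the $\mathbf g_n\sim\mathcal N_c(0,I)$ and the Bernoulli$(\rho)$ variables $\chi_n$ are all independent. Put $\rho_c=1-(1-c)^{1/L}$. Then (A) and (C) hold for every choice of $\rho=\rho_N\in[\rho_c,1]$. For $\rho=\rho_c$, almost surely,*

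$$\hat\mu\to(1-c)\delta_0+c\,\delta_1. \tag{3}$$

*Every number in $[c^2(1-c),c(1-c)]$ is the almost sure limit of $\operatorname{Var}(\hat\mu)$ for some choice of $\rho_N$.*

## 3. PROOFS

### 3.1. Background on finite rank perturbations and pinning.

For $S_0>0$, the matrix

$$Q=A^*(S_0+AA^*)^{-1}A \tag{4}$$

lies between $0$ and $I$. Changing $k$ columns of $A$, or changing $S_0$ by rank $k$, changes $Q$ by rank $O(k)$, hence by $O(k)$ in trace norm. The sum of the norms of the changes of its diagonal blocks is then also $O(k)$. Letting $S_0=\eta I\downarrow0$ gives the same facts for projections.

Consequently, replacing one sample changes $\hat v$ and each moment of $\hat\mu$ by $O(1/N)$. By the bounded differences inequality and the Borel–Cantelli lemma, these quantities are almost surely within $o(1)$ of their means. We may therefore work along a subsequence on which $\mathbb E\hat\mu\to\mu$ and $\mathbb E\hat v\to v$.

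Put $d=2L$, let $e_0,\dots,e_{d-1}$ be the canonical basis of $\mathbb C^d$, and set

$$Z(y)=\sqrt d\;y\otimes I_d,\qquad G_S(W)=I+W^*S^{-1}W\quad(S>0).$$

Eliminating the second block of $G_S(W_1,W_2)$ leaves the Schur complement $G_{S+W_2W_2^*}(W_1)$.

A *pin* is a matrix $Z(x)Z(x)^*$ with $x\sim\nu$. Let $\Omega_T$ be a sum of $m$ independent pins, where $m$ is Poisson with a mean drawn uniformly from $[T,2T]$. Integrating the derivative of the Poisson probabilities with respect to the mean gives

$$\sum_k|\mathbb P(m=k)-\mathbb P(m=k-1)|\le 2/T. \tag{5}$$

Thus $j$ additional independent pins change $\mathbb Ef(S+\Omega_T)$ by at most $2j\|f\|_\infty/T$.

Write $\bar f(S)=\mathbb Ef(S+\Omega_T)$ and $\nabla_y\bar f(S)=\bar f(S+Z(y)Z(y)^*)-\bar f(S)$. For a square integrable functional $F$ of a Poisson process with intensity $\tau\nu$, Theorem 1.1 of [5] states that $\mathbb EF^2=\sum_{k\ge0}\frac{\tau^k}{k!}\|\mathbb E\nabla^kF\|^2_{L^2(\nu^k)}$, where $\nabla$ is the add-one-point difference. Averaging over $\tau$ yields

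$$\int|\nabla_{y_1}\cdots\nabla_{y_k}\bar f(S)|^2\,d\nu^{k}\le k!\,\|f\|_\infty^2\,T^{-k}. \tag{6}$$

### 3.2. Two scale-free lemmas.

The first lemma says that, after pinning, the phase of a new sample hardly matters.

**Lemma 1.** *Let $\Phi$ map the matrices $G\ge I$ of size $k+d$ to $[0,1]$. Suppose that $\Phi(G')\le\Phi(G)+\epsilon$ whenever $(1-\epsilon)G\le G'$ and $0\le\epsilon<1$. Fix $S>0$ and a matrix $W$ with $k$ columns. For $x\sim\nu$ independent of $\Omega_T$, put*

$$\Phi_\theta=\Phi\big(G_{S+\Omega_T}(W,e^{i\theta}Z(x))\big).$$

*Then $\mathbb E(\sup_\theta\Phi_\theta-\inf_\theta\Phi_\theta)\le\omega(T)$, where the function $\omega$ depends only on $k,d$ and tends to $0$ at infinity.*

*Proof.* Let $G_j$ be the above matrix with $\theta=0$ and exactly $j$ pins. Let $D_j$ be its block diagonal part, and $D_j^\natural$ the inverse of the block diagonal part of $G_j^{-1}$. We claim that, with probability at least $1-\kappa/n$, where $\kappa=\kappa(\epsilon,k)$,

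$$(1-\epsilon)G_{j+n}\le D_j,\qquad(1-\epsilon)D_{j+n}\le D_j^\natural,\qquad(1-\epsilon)D^\natural_{j+n}\le G_j. \tag{7}$$

Absorbing the first pins in $S$, we may take $j=0$. View $\mathcal G=G_S(W,Z(x_1),\dots,Z(x_{n+1}))$ as the covariance of Gaussian vectors $\xi_0,\dots,\xi_{n+1}$. Conditioning on $\xi_i$ amounts to adding the pin $x_i$. Let $x_i$ play the role of $x$, and let the others be the pins. By exchangeability, it suffices to show that (7) fails for at most $\kappa$ indices $i$.

*First and third inequalities.* By a block diagonal congruence, assume that the diagonal blocks of $\mathcal G$ are identities. The matrix $F=(2I-\mathcal G)_+$ satisfies $2I-\mathcal G\le F\le\mathcal G^{-1}$ and $\|F\|\le2$. Its diagonal blocks are therefore at least $I$, and $\sum_i\|F_{0i}\|_{HS}^2\le4k$. Except for at most $4k/\epsilon^2$ indices, the principal submatrix of $\mathcal G^{-1}$ on $\{0,i\}$ is thus at least $(1-\epsilon)I$. This is the first inequality. Exchanging $\mathcal G$ and $\mathcal G^{-1}$ gives the third.

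*Second inequality, block $0$.* Put $Q_j=\operatorname{Cov}(\xi_0|\xi_j)^{-1}$ and $R_i=\operatorname{Cov}(\xi_0|\xi_j,\,j\ne0,i)^{-1}$, so that $R_i\ge Q_j$ for $j\ne i$. We need $R_i\ge(1-\epsilon)Q_i$. If this fails, some $u_i$ satisfies $u_i^*Q_iu_i=1$ and $u_i^*Q_ju_i<1-\epsilon$ for all $j\ne i$. For the norm $\max_j(u^*Q_ju)^{1/2}$ on $\mathbb C^k$, these are unit vectors at mutual distance at least $\epsilon/2$. By a volume comparison, there are at most $(1+4/\epsilon)^{2k}$ of them.

*Second inequality, block $i$.* Let $\mathcal G'$ be the covariance of $(\xi_j)_{j\ge1}$, and $\Sigma$ their covariance given $\xi_0$. Normalize so that $\Sigma_{ii}=I$. We need $(\mathcal G'^{-1})_{ii}\ge(1-\epsilon)I$. Since $\mathcal G'-\Sigma\ge0$ has rank at most $k$,

$$\mathcal G'^{-1}\ge(\mathcal G'+\tfrac\epsilon2I)^{-1}=(\Sigma+\tfrac\epsilon2I)^{-1}-E,\qquad E\ge0,\quad\operatorname{Tr}E\le2k/\epsilon .$$

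The diagonal blocks of $(\Sigma+\frac\epsilon2I)^{-1}$ are at least $(1-\epsilon/2)I$. Also, $\operatorname{Tr}E_{ii}\le\epsilon/2$ except for at most $4k/\epsilon^2$ indices. This proves (7).

Chaining the three inequalities gives, with probability at least $1-3\kappa/n$,

$$(1-\epsilon)^3G_{m+3n}\le(1-\epsilon)^2D_{m+2n}\le G_m .$$

The middle term does not depend on the phase of $x$, so arbitrary phases may be inserted at both ends. Hence $\sup\Phi_\theta$ with $m$ pins is at most $3\epsilon$ plus $\inf\Phi_\theta$ with $m+3n$ pins. By (5), the mean oscillation is at most $3\epsilon+3\kappa/n+6n/T$. Choose $\epsilon$ small, then $n$ large, then $T$ large. ∎

The second lemma provides a measure of correlation that remembers a phase and is controlled by bounded monotone functions. For a $2\times2$ matrix $G>0$, let

$$a=1/G_{11},\qquad b=(G^{-1})_{11}\ge a,\qquad f=a+b,\qquad\Psi=(b-a)\,G_{12}/|G_{12}|,$$

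with $\Psi=0$ if $G_{12}=0$.

**Lemma 2.** *If $0<G'\le G$, then $|\Psi(G')-\Psi(G)|\le3\,(f(G')-f(G))$.*

*Proof.* Along the segment from $G$ to $G'$, the function $\Psi$ is continuous, and $G_{12}$ vanishes either identically or at most once. By linearity of the derivative, it suffices to treat $\dot G=-uu^*$ at a point where $t=G_{12}/G_{22}\ne0$. Differentiation gives

$$\dot a=a^2|u_1|^2,\qquad\dot b=b^2|u_1-tu_2|^2,\qquad\dot t=-\bar u_2(u_1-tu_2)/G_{22}.$$

Since $b-a=ab\,G_{22}|t|^2$,

$$(b-a)|\dot t/t|=ab\,|tu_2|\,|u_1-tu_2|\le(\dot a\dot b)^{1/2}+\dot b .$$

Therefore $|\dot\Psi|\le|\dot b-\dot a|+(b-a)|\dot t/t|\le3(\dot a+\dot b)$. ∎

For $\alpha\in\{0,1,i\}$, the function $(3f+\operatorname{Re}\alpha\Psi)/7$ is thus decreasing in $G$. It is also homogeneous of degree $-1$, with values in $[0,1]$ on $G\ge I$. It consequently has the property required of $\Phi$ in Lemma 1.

### 3.3. The main steps of the proof for circular noise.

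Assume (C). Fix $s\in[0,1)$ and put

$$z=s^2,\qquad C=\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad U_n=\Big(\sum_{l=0}^{L-1}y_{n+l}\otimes e_l,\ \sum_{l=L}^{d-1}y_{n+l}\otimes e_l\Big).$$

We study the $2\times2$ matrices

$$B_n=\lim_{\eta\downarrow0}U_n^*\Big(\eta I+\sum_{k=1}^NU_kCU_k^*\Big)^{-1}U_n .$$

Before the limit is taken, the $C^{1/2}B_nC^{1/2}$ are the diagonal blocks of a matrix of type (4). In particular, the $B_n$ are bounded.

**Proposition 1.** *Every limit point of $\mathbb E\,N^{-1}\sum_n\delta_{B_n}$ is the law of*

$$B(p,q)=\frac1{1-zpq}\begin{pmatrix}p&-spq\\-spq&q\end{pmatrix}$$

*for some independent random variables $p,q\in[0,1]$.*

The laws of this form constitute a weakly compact set $\mathcal P$. We prove the proposition in four steps.

**First step: independent blocks.** Fix $r\ge d$ and cut the samples into $J=\lfloor N/r\rfloor$ consecutive blocks of length $r$. Inside each block, read the time modulo $r$. A block $(y_t)_{t\in\mathbb Z_r}$ then contributes

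$$X=\sum_tU_tCU_t^*=\mathbf Z\Gamma\mathbf Z^*,\qquad\mathbf Z=(Z(y_t))_{t\in\mathbb Z_r}.$$

Here $U_t=\mathbf ZE_t$, the deterministic matrices $E_t$ have disjoint row supports, and $E_t^*E_t=I/2$. Thus $\Gamma=\sum_tE_tCE_t^*\le I$, and $X$ is dominated by the $r$ pins built from its samples.

Take $\eta=\eta_N>0$ so small that omitting the limit changes the $B_n$ by a total of at most $1$ in mean. No estimate below depends on $\eta$. Set

$$\tilde S=\eta I+\Omega_T+\sum_{j=1}^JX_j,\qquad\tilde B_{j,t}=U_{j,t}^*\tilde S^{-1}U_{j,t}.$$

All the $\tilde B_{j,t}$ have the same law. If $T=o(N)$, Section 3.1 shows that this law is within $O(1/r)+o(1)$ of $\mathbb EN^{-1}\sum\delta_{B_n}$ in Wasserstein distance, with a constant independent of $r$. It therefore suffices to show that it approaches $\mathcal P$ for each fixed $r$. In the next three steps, constants may depend on $r$.

Let $\omega$ be given by Lemma 1 with $k=rd$. We may assume that $\omega$ is decreasing and $\omega(T)\ge1/T$. Choose $T'=N\omega(\sqrt N)^{1/2}$ and $T=\sqrt{NT'}$, so that

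$$T'=o(T),\qquad T=o(N),\qquad N\omega(T')/T'\to0. \tag{8}$$

**Second step: different lags of one sample do not interact.** Let $S=\tilde S-X_1$. Let $x\sim\nu$ be independent of $S$, and let $\mathbf z_l$ be the columns of $Z(x)$. Fix a set $\mathcal A$ of lags and distinct $l,l'\notin\mathcal A$. We regard $a,b,f,\Psi$ as functions of $S$ by evaluating them at

$$G_{S+\sum_{i\in\mathcal A}\mathbf z_i\mathbf z_i^*}(\mathbf z_l,\mathbf z_{l'}). \tag{9}$$

We claim that

$$\mathbb E(b-a)=\mathbb E|\Psi|\to0. \tag{10}$$

Let a bar denote averaging over an additional independent $\Omega_{T'}$. Lemma 2 and (5) give $\mathbb E|\Psi-\bar\Psi|\le3\mathbb E(\bar f-f)=O(T'/T)$. So it suffices to bound $\bar\Psi$.

Let $\zeta=e^{2\pi i/r}$. In block $j$, replace $y_t$ by $\zeta^{\theta_jt}y_t$, where the $\theta_j$ are independent and uniform on $\mathbb Z_r$. By (C), this preserves the law. It replaces $X_j$ by $V^{\theta_j}X_jV^{-\theta_j}$, where $V=I_M\otimes\operatorname{diag}(1,\zeta,\dots,\zeta^{d-1})$.

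The matrix $V$ commutes with all pins and all $\mathbf z_i\mathbf z_i^*$. Adding $1$ to every $\theta_j$ therefore multiplies $\bar\Psi$ by $\zeta^{l-l'}\ne1$. Hence $\bar\Psi$ has mean zero with respect to the $\theta_j$. The Efron–Stein inequality gives

$$\mathbb E|\bar\Psi|^2\le\sum_j\mathbb E\Delta_j^2, \tag{11}$$

where $\Delta_j$ is the largest change of $\bar\Psi$ obtainable by changing $\theta_j$ alone.

Fix $j$, write $\Delta=\Delta_j$, and condition on everything except the samples $(y_t)$ of block $j$. We bound $\Delta$ in two ways.

First, apply Lemma 2 and dominate $X_j$ by its pins. With differences evaluated at the matrix from which block $j$ is removed,

$$\Delta\le6\Big[\prod_t(1+\nabla_{y_t})-1\Big]\bar f=6\sum_t\nabla_{y_t}\bar f+\mathcal R. \tag{12}$$

Here $\nabla_{y_t}\bar f\ge0$ has mean $O(1/T')$ by (5). The remainder consists of differences of order at least two, so $\|\mathcal R\|_2=O(1/T')$ by (6).

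Second, for each $t$ and uniformly in the value of $y_t$,

$$\mathbb E(\Delta\mid y_t)=O(\omega(T')). \tag{13}$$

Indeed, a phase common to the whole block leaves $X_j$ unchanged. We may therefore keep $y_t$ fixed and rotate the other samples one at a time. Lemma 1 applies to each rotation, with $W$ formed from $Z(x)$ and the $r-1$ samples not being rotated. To see this, note that (9) is obtained from the Gram matrix $G$ of Lemma 1 by the map

$$G\mapsto I-\tilde\Gamma+\tilde\Gamma^{1/2}G\tilde\Gamma^{1/2},\qquad\tilde\Gamma=I_d\oplus\Gamma\le I,$$

followed by a principal submatrix and a Schur complement. Each operation preserves the relation $(1-\epsilon)G\le G'$. The remark after Lemma 2 then gives (13).

Multiplying (12) by $\Delta$ and using (13), we get

$$\mathbb E\Delta^2\le O(\omega(T')/T')+O(1/T')\,\|\Delta\|_2 .$$

Thus $\mathbb E\Delta^2=O(\omega(T')/T')$, and (10) follows from (8) and (11).

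Now let $G=G_S(\mathbf Z)$, where $\mathbf Z$ belongs to block $1$. For each column $\sigma=(t,l)$ of $\mathbf Z$,

$$\mathbb E\big[(G^{-1})_{\sigma\sigma}-1/G_{\sigma\sigma}\big]\to0. \tag{14}$$

Indeed, the bracket is the increase of $1/G_S(\mathbf z_\sigma)$ when the outer products of all the other columns are added to $S$. The other lags of $y_t$, added one by one, contribute $o(1)$ by (10). The remaining samples act as independent pins, and contribute $O(1/T)$ by (5).

**Third step: computation of one matrix.** Write $\tilde B=\tilde B_{1,0}$ and $\gamma_l=G_{(l,l),(l,l)}$. Define $p,q\in[0,1)$ by

$$\frac1{1-p}=\frac12+\frac1d\sum_{l<L}\gamma_l=1+\sum_{l<L}(y_l\otimes e_l)^*S^{-1}(y_l\otimes e_l), \tag{15}$$

and by the same formula with $l\ge L$ for $q$. They involve disjoint sets of samples, so they are independent given $S$. We show that $\tilde B-B(p,q)\to0$ in probability.

Let $S'=\tilde S-U_0CU_0^*$, $K=G_{S'}((\mathbf z_{(l,l)})_{l<d})$ and $H=G_{S'}(U_0)^{-1}$. Since the $E_t$ have disjoint supports and $\Gamma\le I$,

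$$1/\gamma_l\le1/K_{ll}\le(K^{-1})_{ll}\le(G^{-1})_{(l,l),(l,l)}.$$

By (14), it is enough to consider deterministic sequences along which the extreme terms differ by $o(1)$ and each $\gamma_l$ converges in $[1,\infty]$.

Let $K_{pp}$ be the submatrix of $K$ on the lags $l<L$, and let $K^\natural=((K^{-1})_{pp})^{-1}$, so that $I\le K^\natural\le K_{pp}$. With $\mathbf 1$ the all-ones vector,

$$\tfrac12+\tfrac1d\mathbf 1^*K^\natural\mathbf 1\ \le\ 1/H_{11}\ \le\ (H^{-1})_{11}=\tfrac12+\tfrac1d\mathbf 1^*K_{pp}\mathbf 1 .$$

If $\gamma_l\to\infty$ for some $l<L$, all these terms diverge, because $\mathbf 1^*K^\natural\mathbf 1\ge1/(K^{-1})_{ll}$. Otherwise $K^\natural$ and $K_{pp}$ have the same limiting diagonal, hence the same limit points. Any such limit point $K_\infty$ satisfies $(K_\infty^{-1})_{ll}=1/(K_\infty)_{ll}$ for all $l<L$, so it is diagonal.

In both cases, $H_{11}$ and $1/(H^{-1})_{11}$ equal $1-p+o(1)$. Their difference is $|H_{12}|^2/H_{22}\ge|H_{12}|^2$. Arguing likewise for $q$, we obtain $I-H=\operatorname{diag}(p,q)+o(1)$. Finally,

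$$\tilde B=(I-H)\,[I+(C-I)(I-H)]^{-1}.$$

This is continuous on $0\le H\le I$ because $\|C-I\|<1$, and it equals $B(p,q)$ when $I-H=\operatorname{diag}(p,q)$.

**Fourth step: removing the conditioning.** We have shown that the conditional law of $\tilde B$ given $S$ approaches $\mathcal P$. It remains to show that it is asymptotically deterministic.

For a real Lipschitz function $\varphi$, let $\varphi_j=r^{-1}\sum_t\varphi(\tilde B_{j,t})$. By cyclic symmetry, $\mathbb E(\varphi(\tilde B)|S)=\mathbb E(\varphi_1|S)$. Its second moment is $\mathbb E\varphi_0\varphi_1$, where $\varphi_0$ is computed with an independent block $0$ in place of block $1$.

The matrices $\tilde B_{1,t}$ are bounded and decreasing in $S$, and $X_0$ is dominated by $r$ independent pins. By (5), including both blocks in $\tilde S$ changes $\varphi_1$, and likewise $\varphi_0$, by $O(1/T)$ in mean.

The resulting $J+1$ blocks are exchangeable. The average of their $\varphi_j$ has variance $o(1)$: deleting the pins changes it by $O(m/N)$, and it then has bounded differences $O(1/N)$. Hence $\operatorname{Cov}(\varphi_0,\varphi_1)\to0$, so $\operatorname{Var}\mathbb E(\varphi(\tilde B)|S)\to0$. This proves Proposition 1. ∎

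**Proof of (i) and (ii).** Let $\Theta_p,\Theta_f$ be orthonormal bases of the ranges of $P_p,P_f$, and put $\Theta=\Theta_p\oplus\Theta_f$. The $B_n$ are the submatrices on the indices $\{n,N+n\}$ of

$$\Theta\begin{pmatrix}I&s\Theta_p^*\Theta_f\\s\Theta_f^*\Theta_p&I\end{pmatrix}^{-1}\Theta^* .$$

Take the traces of its four $N\times N$ blocks and apply Proposition 1 along a further subsequence. With

$$g=g(z)=c\int\frac{z\lambda}{1-z\lambda}\,d\mu(\lambda),\qquad w=w(p,q)=\frac1{1-zpq},$$

we find, for $0<z<1$,

$$\mathbb E\,pw=\mathbb E\,qw=c+g,\qquad\mathbb E\,pqw=g/z,\qquad\mathbb E\,w=1+g.$$

Let $(p',q')$ be an independent copy of $(p,q)$, and put $\mathcal W=w(p,q)w(p',q')w(p,q')w(p',q)$. Symmetrizing first in the two pairs and then in $q,q'$ gives

$$\mathbb Epqw\;\mathbb Ew-\mathbb Epw\;\mathbb Eqw=\tfrac12\mathbb E\big[(p-p')(q-q')w(p,q)w(p',q')\big]=\tfrac z4\mathbb E\big[(p-p')^2(q-q')^2\mathcal W\big].$$

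Since $1\le\mathcal W\le(1-z)^{-4}$,

$$z^2\operatorname{Var}p\operatorname{Var}q\ \le\ g(1+g)-z(c+g)^2\ \le\ \frac{z^2\operatorname{Var}p\operatorname{Var}q}{(1-z)^4}. \tag{16}$$

The middle expression is a quadratic in $g$ with one negative root. Its positive root is

$$\frac{2cz-1+\sqrt{1-4c(1-c)z}}{2(1-z)},$$

which by Stieltjes inversion is the function $g$ associated with $\mu_c$. As $g\ge0$, this proves (ii).

Now let $s\to0$. From $(1-s)I\le C\le(1+s)I$ we get $(B_n)_{11}=h_n+O(s)$, so $\operatorname{Var}p=v+O(s)$. The same holds for $q$, since $P_f$ and $P_p$ have the same law. Thus the middle of (16) is $z^2v^2+o(z^2)$. If $m_k$ denotes the $k$-th moment of $\mu$, the coefficients of $z$ and $z^2$ give

$$m_1=c,\qquad c\,m_2=2c^3-c^4+v^2.$$

This is (i). ∎

### 3.4. The case of equality.

We still assume (C). By (i), $\mu=\mu_c$ forces $v=0$. Conversely, suppose that $v=0$.

As in [11], read the time modulo $N$, which is a finite rank change. Let $Y=(y_1,\dots,y_N)$, let $P$ be the projection on the range of $Y^*$, and put $P_l(n,n')=P(n+l,n'+l)$. Then $P_p$ is the projection on the range of $\sum_{l<L}P_l$.

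**There are few small eigenvalues.** Use Section 3.3 with $s=0$, and let $\tilde S_p$ be the past block of the block diagonal matrix $\tilde S$. Since $v=0$, the probability that $p>(1+c)/2$ is $O(1/r)+o(1)$. By (15), on average all but $O(N/r)+o(N)$ of the vectors $u=y_t\otimes e_l$, with $t\le N$ and $l<L$, satisfy

$$u^*\tilde S_p^{-1}u\le c':=\frac{1+c}{1-c}.$$

The sum of all the $uu^*$ is $R=YY^*\otimes I_L$. Hence $\tilde S_p^{-1/2}R\tilde S_p^{-1/2}$ has on average at most $2\delta c'LN+O(N/r)+o(N)$ eigenvalues in $[1/(2\delta),\infty)$.

Suppose that $\sum_{l<L}P_l=Y_p^*R^+Y_p$ has $k$ eigenvalues in $(0,\delta)$, where $R^+$ is the pseudo-inverse. Then $Y_pY_p^*\le\delta R$ on a $k$-dimensional subspace of the range of $R$. After decreasing $\eta_N$, we have $\eta I\le\delta R$ on this range with probability tending to one. Also, $\tilde S_p-\eta I-Y_pY_p^*$ has rank $O(N/r+m)$. So $\tilde S_p\le2\delta R$ on a subspace of dimension $k-O(N/r+m)$. Comparing with the previous count and letting $r\to\infty$ gives

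$$\limsup\mathbb Ek/N\le2\delta c'L.$$

It follows that $A_p=I-(I-L^{-1}\sum_{l<L}P_l)^j$ satisfies $\limsup_N N^{-1}\mathbb E\|A_p-P_p\|_{HS}^2\to0$ as $j\to\infty$. Let $^\circ$ denote deletion of the diagonal. Since $v=0$, the bounded matrix $A_p^\circ$ approximates $P_p-cI$ in the same sense. Define $A_f$ similarly, using the lags $l\ge L$. We show below that, for fixed $j,k\ge1$,

$$\mathbb E\operatorname{Tr}(A_p^\circ A_f^\circ)^k=O(1). \tag{17}$$

This gives $N^{-1}\mathbb E\operatorname{Tr}((P_p-cI)(P_f-cI))^k\to0$ for all $k\ge1$. These relations determine the moments of $P_pP_f$ recursively, and two free projections of trace $c$ satisfy them. Hence $\mu=\mu_c$.

**Proof of (17).** Expand the trace into monomials, and then into closed walks $(n_i)$ on $\mathbb Z_N$ with weights $\prod_iP(n_{i-1}+l_i,n_i+l_i)$. A walk consists of $2k$ segments that use past and future lags alternately. Each segment has distinct endpoints. Classify the walks by the relations $n_i-n_{i'}=e$, $|e|<d$, that they satisfy. There are boundedly many classes, and we fix one.

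Call a pair $(n,l)$ used by the walk a *slot*, with column $n$ and time $n+l$. Let $\mathcal V$ be the set of times. The factors $P(\cdot,\cdot)$ form a directed graph on $\mathcal V$, with $n_1$ *components*. Joining the times of slots that share a column divides $\mathcal V$ into $n_2$ *groups*. The class contains at most $N^{n_2}$ walks.

By (C), the mean weight vanishes unless in-degrees equal out-degrees. In that case the graph and all its quotients have no bridge. For a bridgeless graph with matrices of norm at most $1$ on its edges, the sum of the weights over all vertex labelings is at most $N^{\#\text{components}}$ in modulus [8, Theorem 6]. By Möbius inversion, the sum over injective labelings is $O(N^{n_1})$. By exchangeability, the class therefore contributes $O(N^{n_1+n_2-|\mathcal V|})$.

Let $\mathcal T$ be the connected bipartite multigraph in which each time is an edge joining its component to its group. The above exponent is at most $0$ unless $\mathcal T$ is a tree.

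To exclude a tree, form a second graph whose edges are the slots: $(n,l)$ joins the column $n$ to the vertex (component of $n+l$, $l$). In this graph, each segment reduces to a nonempty non-backtracking walk. Consecutive segments use different slots, so together they form a nonempty non-backtracking walk that returns to its start. Two distinct slots with a common endpoint have distinct times. The image of this walk in $\mathcal T$ is therefore also non-backtracking, and $\mathcal T$ is not a tree. This proves (17) and (iii). ∎

### 3.5. Non-circular noise.

Assume (D), and let $\nu^\circ$ be the law of $e^{i\theta}y_1$ with $\theta$ uniform and independent. Setting the large samples to zero changes $o(N)$ columns on average, so we may assume $\|y_n\|\le\Lambda$. We show that $\nu^\circ$ satisfies (A) and gives the same limits $\mu,v$ as $\nu$. Theorem 1 then follows from the circular case.

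Put $\eta=\Lambda^{-3}$. For deterministic Hermitian $C_n$ with $\|C_n-I\|\le s<1$, let

$$\mathcal F(\eta,\mathbf C)=\mathbb E\log\det\Big(\eta I+\sum_nU_nC_nU_n^*\Big),\qquad\mathbf C=\oplus_nC_n .$$

We claim that each of

$$\mathcal F(\eta,\mathbf C)-\mathcal F(\eta,I),\qquad\mathcal F(2\eta,I)-\mathcal F(\eta,I) \tag{18}$$

has the same value for $\nu$ and $\nu^\circ$ up to $o(N)$, uniformly in $\mathbf C$.

The first quantity is $\mathbb E\log\det(I+(\mathbf C-I)Q)$, with $Q$ as in (4) for $A=(U_1,\dots,U_N)$ and $S_0=\eta I$. This is Lipschitz in $Q$ for the trace norm. The second is the mean trace of a bounded monotone function of $\sum U_nU_n^*$. Passing to cyclic blocks and adding $\Omega_T$ thus changes both by $O(N/r+T)$. Choose $T=o(N)$ with $\log\Lambda=o(T)$.

Now randomize the phases one block at a time. A block adds $\log\det(I-\Gamma+\Gamma^{1/2}G\Gamma^{1/2})$ to the log determinant, where $G=G_S(\mathbf Z)$ and $S$ omits that block. Let $D$ be the block diagonal part of $G$, with one block per sample. It does not depend on the phases. The eigenvalues $\kappa_i$ of $D^{-1}G$ do not depend on them either, and have average $1$. Thus

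$$\mathcal I:=\log\det D-\log\det G=\sum_i(\kappa_i-1-\log\kappa_i).$$

Replacing $G$ by $D$ changes the contribution of the block by $O(\max_i|\log\kappa_i|)=O(\mathcal I+\sqrt{\mathcal I})$.

Expand $\log\det G$ by successive Schur complements. Each term is $\log\det G_S(Z(y_t))$ with fewer than $r$ extra independent pins, and is bounded by $O(\log\Lambda)$. By (5), $\mathbb E\mathcal I=O(\log\Lambda/T)\to0$. Summing over the blocks and then letting $r\to\infty$ proves the claim.

By (A) and (D), the second quantity in (18) is $o(N)$ for $\nu$, hence also for $\nu^\circ$. Both laws therefore satisfy

$$\mathbb E\operatorname{Tr}\eta\Big(\eta I+\sum_n U_nU_n^*\Big)^{-1}=o(N).$$

This gives (A) for $\nu^\circ$. It also allows $Q$ to be replaced by $P_p\oplus P_f$, after reordering the coordinates, at a cost $o(N)$.

For $C_n=C$, the first quantity in (18) is then $\mathbb E\log\det(I-s^2P_pP_f)+o(N)$. As $s$ varies, this determines $\mu$. For $C_n=\operatorname{diag}(1\pm s,1)$, averaged over independent signs, it is $-\frac{s^2}2\mathbb E\sum h_n^2+O(s^3N)+o(N)$, which determines $v$. Theorem 1 is proved. ∎

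### 3.6. Proof of Theorem 2.

Given $(\chi_n)$, the minors of $Y_p$ are polynomials in the $\mathbf g_n$. Its rank is therefore almost surely the maximum over all values of the $\mathbf g_n$.

To bound this maximum from below, draw i.i.d. uniform marks $u_n$, replace $\mathbf g_n$ by $\tau^{u_n}\mathbf g_n$, rescale the columns, and let $\tau\to\infty$. Each nonzero column retains only its nonzero sample with the largest mark. By symmetry and the law of large numbers, each lag receives

$$N\,\frac{1-(1-\rho)^L}{L}+o(N)\ \ge\ M-o(N)$$

columns, and these carry distinct Gaussian vectors. The limit matrix has rank $ML-o(N)$, and rank cannot increase in a limit. This proves (A). The case $\rho=1$ also proves (A) for every law with a density. Condition (C) is clear.

For $\rho=\rho_c$, only $cN+o(N)$ columns of $Y_p$ are nonzero. So $P_p$ differs by rank $o(N)$ from the coordinate projection on these columns, and likewise for $P_f$. The $n$-th columns of $Y_p$ and $Y_f$ are independent, so the two coordinate sets share $c^2N+o(N)$ indices. This gives (3), and $\hat v\to c(1-c)$.

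For $\rho=1$, [11] and (2) give $\hat v\to0$. For each $N$, $\mathbb E\hat v$ is continuous in $\rho$. Every limit $v\in[0,c(1-c)]$ is therefore attained by some $\rho_N$, and (2) completes the proof. ∎

## 4. APPLICATION TO UNCORRELATEDNESS TESTING

The statistics proposed in [11] behave very differently outside the Gaussian model. By Theorem 1, the trace statistic $|\int\lambda\,d\hat\mu-c|$ tends to $0$ for every noise satisfying our assumptions. For the sub-Gaussian i.i.d. noise of (3), the Kolmogorov–Smirnov statistic is asymptotically at least $1-c$. With a threshold calibrated on Gaussian noise, its false alarm probability tends to one. A related lack of robustness, for a different spectral test, was observed numerically in [7].

No other test function avoids this problem for all $c$.

**Corollary 1.** *Fix $L$ and a continuous function $\varphi$ on $[0,1]$. The convergence $\int\varphi\,d\hat\mu\to\int\varphi\,d\mu_c$ holds for every $c\in(0,1)$ and every i.i.d. noise satisfying (A) and (C) if and only if $\varphi$ is affine.*

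*Proof.* Sufficiency follows from (2). For necessity, subtract an affine function so that $\varphi(0)=\varphi(1)=0$. By (3), $\int\varphi\,d\mu_c=0$ for all $c<1/2$. With $\psi(\lambda)=\varphi(\lambda)/(\sqrt\lambda(1-\lambda))$, this reads

$$\int_0^x\psi(\lambda)\sqrt{x-\lambda}\,d\lambda=0,\qquad0<x<1 .$$

Convolving with $x^{-1/2}$ gives $\int_0^x\psi(\lambda)(x-\lambda)\,d\lambda=0$. Differentiating twice gives $\psi=0$. ∎

The second moment can nevertheless be corrected from the data. By (2), the observable quantity $\int\lambda^2d\hat\mu-2c^2+c^3-\hat v^2/c$ tends to $0$ under the assumptions of Theorem 1.

Finally, independence in time cannot be weakened to uncorrelatedness, even for the trace. In the model of Theorem 2, keep $\chi_n$ constant on runs of length $\lfloor\sqrt N\rfloor$, with a uniformly random origin and independent Bernoulli$(c)$ values. The sequence is stationary, circular and uncorrelated. The argument of Section 3.6 again gives rank $ML-o(N)$. Both projections are now within rank $o(N)$ of the same coordinate projection, so $\hat\mu\to\delta_1$ in probability.

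## 5. CONCLUDING REMARKS

Three questions remain open. We have not treated laws that are both non-circular and of exponential or larger dynamic range, so that (C) and (D) both fail. Our constants depend on $L$, so a growing number of lags requires further work. Lastly, Theorem 1 concerns first order limits only. Calibrating the trace test at a prescribed level for general noise would require its fluctuations.
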